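\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\proj}{\mathrm{proj}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily The Best Possible Rate of Outer Approximation Methods\\
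for Affine Kuhn-Tucker Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Haugazeau-type splitting algorithms approach a Kuhn-Tucker point by projecting a reference point onto sets built from half-spaces generated at the previous iterates. For every boundedly invertible affine problem, every nondegenerate reference point, and constant proximal parameters, we determine within a factor $\exp(O(\ln^2n))$ the smallest error that $n$ such iterations can reach when relaxations and memory are unrestricted. This error is governed by the GMRES residuals of an associated linear system, and it decays geometrically if and only if these residuals are $O(\exp(-cn^2))$ for some $c>0$. On a least squares smoothing problem it is $\exp(-(1.155\ldots+o(1))\sqrt n)$, and suitable relaxations bring the algorithm of Alotaibi, Combettes, and Shahzad arbitrarily close to this constant. A further example shows that variable proximal parameters of polynomial growth do not restore linear convergence in general.
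\end{abstract}

\section{Introduction}

A composite monotone inclusion $0\in Ax+L^*BLx$ couples two maximally monotone operators $A$ and $B$, acting on real Hilbert spaces $\HH$ and $\GG$, through a bounded linear operator $L\colon\HH\to\GG$. Its Kuhn-Tucker set $Z$, which we assume to be nonempty, consists of the zeros in $\KK=\HH\oplus\GG$ of the maximally monotone operator
\begin{equation}
M\colon(x,v^*)\mapsto(Ax+L^*v^*)\times(B^{-1}v^*-Lx).
\end{equation}
Projective splitting \cite{ACS14,ES08} locates $Z$ by means of half-spaces. From a point $z_n=(x_n,v_n^*)$ and strictly positive proximal parameters $\gamma_n$ and $\mu_n$, it computes
\begin{equation}
\label{e:cut}
\begin{array}{ll}
a_n=J_{\gamma_nA}(x_n-\gamma_nL^*v_n^*),&
a_n^*=\gamma_n^{-1}(x_n-a_n)-L^*v_n^*,\\[1mm]
b_n=J_{\mu_nB}(Lx_n+\mu_nv_n^*),&
b_n^*=\mu_n^{-1}(Lx_n-b_n)+v_n^*,\\[1mm]
y_n=(a_n,b_n^*),&g_n=(a_n^*+L^*b_n^*,\,b_n-La_n).
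\end{array}
\end{equation}
As in \cite{BC20,Gis21}, these formulas can be summarized as
\begin{equation}
\label{e:K}
g_n=K_n(z_n-y_n)\in My_n,\quad\text{where}\quad
K_n\colon(x,v^*)\mapsto(\gamma_n^{-1}x-L^*v^*,\,\mu_nv^*+Lx).
\end{equation}
By monotonicity, the \emph{cut} $H_n=\menge{h\in\KK}{\scal{h-y_n}{g_n}\leq0}$ contains $Z$. Write $H(z,z')=\menge{h\in\KK}{\scal{h-z'}{z-z'}\leq0}$. Alotaibi, Combettes, and Shahzad \cite[Proposition~3.5]{ACS15} proved that the iteration
\begin{equation}
\label{e:acs}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
z_{n+1/2}=z_n+\lambda_n(\proj_{H_n}z_n-z_n)\\
z_{n+1}=\proj_{H(z_0,z_n)\cap H(z_n,z_{n+1/2})}\,z_0
\end{array}
\right.
\end{array}
\end{equation}
converges strongly to $\proj_Zz_0$ if, for some $\varepsilon>0$, the proximal parameters lie in $[\varepsilon,1/\varepsilon]$ and the relaxations $\lambda_n$ lie in $[\varepsilon,1]$.

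We ask how fast this method can be made by tuning it or by keeping more half-spaces. Call a finite or infinite sequence $z_0,z_1,\ldots$ an \emph{outer approximation sequence} if, for every $k\geq1$,
\begin{equation}
\label{e:oa}
z_k=\proj_{C_k}z_0\quad\text{for some closed convex set}\quad
C_k\supset H_0\cap\cdots\cap H_{k-1}.
\end{equation}
Since $C_k\subset H(z_0,z_k)$, an induction shows that \eqref{e:acs} is of this type for all relaxations in $\left]0,1\right]$. So are its variants with memory \cite{BJR18} and the method that retains every cut. The sets $C_k$ may be chosen with full knowledge of the problem. The only restriction is that the cuts are generated at the iterates themselves.

\begin{problem}
\label{prob:1}
Suppose that $(\gamma_n,\mu_n)\equiv(\gamma,\mu)$, so that $K_n\equiv K$, and that $M^{-1}\colon g\mapsto\{\overline z+Ng\}$ for some $\overline z\in\KK$ and some bounded linear operator $N\colon\KK\to\KK$. Set $e=z_0-\overline z$ and suppose that $z_0$ is nondegenerate, in the sense that $\scal{e}{Ne}>0$. For $n\in\NN$, estimate
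\begin{equation}
R_n=\inf\menge{\|z_n-\overline z\|/\|e\|}{(z_k)_{0\leq k\leq n}\;\text{is an outer approximation sequence}}.
\end{equation}
\end{problem}

These assumptions hold for every $z_0\neq\overline z$ when $A$ and $B^{-1}$ are affine and strongly monotone. To state the answer, set
\begin{equation}
\label{e:F}
F=(N+K^{-1})^{-1},\quad
\kappa=\frac{\scal{e}{F^{-1}e}}{\scal{e}{Ne}}>1,\quad\text{and}\quad
E_n=\min_{\substack{\deg p\leq n\\ p(0)=1}}\frac{\|p(F)e\|}{\|e\|}.
\end{equation}
Thus, $E_n$ is the relative residual after $n$ steps of GMRES \cite{Saad} on the system $Fh=e$. Theorem~\ref{t:1} asserts that
\begin{equation}
\label{e:nu}
R_n=\kappa^{-\nu_n+O(\ln^2n)},\quad\text{where}\quad
\nu_n=\max\menge{j\in\{0,\ldots,n\}}{E_{n-j}\leq\kappa^{-j^2/2}},
\end{equation}
and $\nu_n$ is always at least of order $\sqrt n$. In words, obtaining $j$ correct digits in base $\kappa$ by outer approximation costs about $j$ iterations plus the number that GMRES needs for $j^2/2$ digits. The lower bound holds for every outer approximation sequence on every instance of Problem~\ref{prob:1}. The upper bound is an existence statement, and the sequence that achieves it depends on $n$ and on the data.

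The geometry of \eqref{e:acs} is due to Haugazeau \cite{Haug68}. It was developed in \cite{BC01,Comb00,NT03,SS00}, and the version that retains all half-spaces is the shrinking projection method \cite{TTK08}. The closest work on rates that we know is that of Pang \cite{Pang15}. For Haugazeau's method applied to convex inequalities, he obtained the rate $O(1/\sqrt n)$ in norm under a linear metric inequality and an example with errors of order at least $1/n$. He also proved a lower bound, for a wider class of methods, in which the difficulty comes from a large number of constraints. For Kuhn-Tucker problems, \cite{BJR18} gives a one-step comparison and numerical evidence in favor of memory. The Fej\'er version of projective splitting converges linearly under strong monotonicity and cocoercivity \cite{JE19}, and it does so in Problem~\ref{prob:1} as well (Remark~\ref{r:1}). The obstruction found here is therefore caused by \eqref{e:oa}, and not by a lack of information about the problem. Describing iterates by polynomials is the classical route to lower bounds for linear equations \cite{Nemi92}. We add to it the observation that \eqref{e:oa} constrains the signs and the growth of their coefficients.

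Section~\ref{sec:2} describes the structure of outer approximation sequences, and Section~\ref{sec:3} proves \eqref{e:nu}. In Section~\ref{sec:4} we return to \eqref{e:acs}, compute the optimal exponents for some least squares problems, and examine variable proximal parameters.

\medskip\noindent
{\bfseries Notation.}
We write $J_A=(\Id+A)^{-1}$, and $\proj_C$ is the projector onto a nonempty closed convex set $C$; see \cite{Livre} for background. Polynomials are real, and their variable is denoted by $s$. The symbol $O(\beta)$ stands for a scalar or a vector whose norm is at most a constant times $\beta$.

\section{An abstract outer approximation scheme}
\label{sec:2}

We first express \eqref{e:oa} in terms of multipliers. This step does not use the assumptions of Problem~\ref{prob:1}.

\begin{proposition}
\label{p:farkas}
Condition \eqref{e:oa} holds if and only if there exist nonnegative numbers $(\eta_{k,i})_{0\leq i<k}$ such that
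\begin{equation}
\label{e:farkas}
z_0-z_k=\sum_{i<k}\eta_{k,i}\,g_i\quad\text{and}\quad
\sum_{i<k}\eta_{k,i}\scal{z_k-y_i}{g_i}\geq0.
\end{equation}
\end{proposition}
\begin{proof}
By the characterization of projections, \eqref{e:oa} means that $\bigcap_{i<k}H_i\subset H(z_0,z_k)$. In other words, the inequality $\scal{h}{z_0-z_k}\leq\scal{z_k}{z_0-z_k}$ is a consequence of the consistent system $\scal{h}{g_i}\leq\scal{y_i}{g_i}$, $i<k$. Now apply the affine form of Farkas' lemma \cite[Corollary~7.1h]{Schr86} in the span of $z_0-z_k,g_0,\ldots,g_{k-1}$.
\end{proof}

In Problem~\ref{prob:1} we may translate and rescale so that
\begin{equation}
\overline z=0,\quad z_0=e,\quad\text{and}\quad\|e\|=1,
\end{equation}
and we do so in the rest of this section and in the proofs of Theorem~\ref{t:1} and Proposition~\ref{p:cheb}. The operator $K$ is bounded and strongly monotone, hence so is $K^{-1}$. Since $N$ is monotone, $F$ is well defined, bounded, and strongly monotone. We fix $\alpha$ and $m$ in $\left]0,1\right[$ such that
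\begin{equation}
\label{e:am}
(\forall h\in\KK)\quad\scal{h}{K^{-1}h}\geq\alpha\|h\|^2
\quad\text{and}\quad\scal{h}{Fh}\geq m\|h\|^2,
\end{equation}
and we set $q=\sqrt{1-\alpha m}$.

\begin{lemma}
\label{l:basic}
Under the assumptions of Problem~\ref{prob:1}, let $h\in\KK$ and let $(y_i,g_i)$ be generated at $z_i$. Then:
\begin{enumerate}
\item $g_i=Fz_i$ and $y_i=Ng_i$.
\item $m\|h\|\leq\|Fh\|\leq\|h\|/\alpha$, $0\leq\scal{h}{Nh}\leq\|h\|^2/m$, and $\|\Id-\alpha F\|\leq q$.
\item If $\|h-z_i\|\leq\alpha m\|z_i\|$, then $\scal{h-y_i}{g_i}\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By \eqref{e:K}, $y_i=Ng_i$ and $z_i=y_i+K^{-1}g_i$.

(ii): We have $\scal{h}{Fh}=\scal{(N+K^{-1})Fh}{Fh}\geq\alpha\|Fh\|^2$. Together with \eqref{e:am}, this gives the bounds on $\|Fh\|$, as well as $\|h-\alpha Fh\|^2\leq\|h\|^2-\alpha\scal{h}{Fh}\leq q^2\|h\|^2$. Finally, $\scal{h}{Nh}\leq\scal{h}{F^{-1}h}$.

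(iii): $\scal{h-y_i}{g_i}=\scal{h-z_i}{g_i}+\scal{K^{-1}g_i}{g_i}\geq\|g_i\|\big(\alpha m\|z_i\|-\|h-z_i\|\big)$.
\end{proof}

Next, we show that every point that can be reached with memory can be reached, in the same number of steps, by using one cut at a time. The new sequence is indexed backward.

\begin{proposition}
\label{p:chain}
Under the assumptions of Problem~\ref{prob:1}, let $(z_k)_{0\leq k\leq n}$ be an outer approximation sequence. Then there exist points $(u_j)_{0\leq j\leq n}$ and nonnegative numbers $(\Lambda_j)_{0\leq j<n}$ such that $u_0=z_n$, $u_n=e$, and, for every $j<n$,
\begin{equation}
\label{e:chain}
u_j=e-\Lambda_jFu_{j+1}\quad\text{and}\quad
\Lambda_j\scal{Fu_{j+1}}{NFu_{j+1}}\leq\scal{u_j}{e-u_j}.
\end{equation}
\end{proposition}
\begin{proof}
The function $\phi\colon u\mapsto\scal{Fu}{NFu}$ is convex and $\psi\colon z\mapsto\scal{z}{e-z}$ is concave. Set $S_0=\{e\}$ and
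\begin{equation}
S_{k+1}=\menge{z\in\KK}{(\exists\,\Lambda\geq0)(\exists\,u\in S_k)\;\;z=e-\Lambda Fu\;\;\text{and}\;\;\Lambda\phi(u)\leq\psi(z)}.
\end{equation}
Since $S_0\subset S_1$, these sets increase with $k$. It suffices to show by induction that $S_k$ is convex and contains $z_k$. Assume this up to rank $k$. For finitely many $v_i\in S_k$ and $\eta_i\geq0$,
\begin{equation}
\label{e:agg}
\Big[\,z=e-\sum_i\eta_iFv_i\quad\text{and}\quad\sum_i\eta_i\phi(v_i)\leq\psi(z)\,\Big]
\quad\Rightarrow\quad z\in S_{k+1}.
\end{equation}
Indeed, take $\Lambda=\sum_i\eta_i$ and $u=\sum_i\eta_iv_i/\Lambda$ (or $u=e$ if $\Lambda=0$), and use Jensen's inequality. The convexity of $S_{k+1}$ follows from \eqref{e:agg} and the concavity of $\psi$. Moreover, by Lemma~\ref{l:basic}(i), condition \eqref{e:farkas} for $z_{k+1}$ is the premise of \eqref{e:agg} with $v_i=z_i$.
\end{proof}

The upper bound relies on the residual polynomial of the Galerkin method in a Krylov space. Item (ii) below is the classical quasi-optimality of that method. The essential point is (iii), which says that Horner's rule evaluates this polynomial without producing large vectors, even if $F$ is not normal.

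\begin{lemma}
\label{l:horner}
Under the assumptions of Problem~\ref{prob:1}, let $u\in\KK$ and $k\in\NN$. Set $V=\operatorname{span}\{F^iu\}_{0\leq i<k}$, $d=\dim V$, and $T=\proj_VF|_V$. Define
\begin{equation}
P=\frac{\det(s\,\Id+T)}{\det T}=\sum_{j=0}^dc_js^j
\quad\text{and}\quad Q_j=\sum_{i=j}^dc_is^{i-j},
\end{equation}
with $P=1$ if $d=0$. Then:
\begin{enumerate}
\item $c_0=1$ and $0<c_{j+1}\leq(k/m)c_j$ for $0\leq j<d$.
\item $P(-F)u\perp V$, and $\alpha m\|P(-F)u\|\leq\|p(F)u\|$ whenever $\deg p\leq k$ and $p(0)=1$.
\item $\|Q_j(-F)u\|\leq\big(1+(\alpha m)^{-1}\big)c_j\|u\|$ for $0\leq j\leq d$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $d=0$ is clear, so let $d\geq1$. If $T'\colon V\to V$ is linear and monotone, its eigenvalues have nonnegative real parts. By grouping conjugate eigenvalues, we see that
\begin{equation}
\label{e:pos}
\det(s\,\Id+T')\;\text{has nonnegative coefficients.}
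\end{equation}

(i): Applying \eqref{e:pos} to $T-m\,\Id$ shows that $P$ is a nonnegative combination of the polynomials $(s+m)^i$, $i\leq d$, in which $(s+m)^d$ is present. The claim follows by comparing consecutive binomial coefficients.

(ii): We have $T^iu=F^iu$ for $i<d$ and $T^du=\proj_VF^du$. Hence, by the Cayley-Hamilton theorem, $r=P(-F)u$ satisfies $\proj_Vr=P(-T)u=0$. If $r'=p(F)u$, then $F^{-1}(r-r')\in V$, and therefore $\alpha\|r\|^2\leq\scal{F^{-1}r}{r}=\scal{F^{-1}r'}{r}\leq\|r'\|\,\|r\|/m$.

(iii): Set $h_j=Q_j(-F)u$ and $h_{d+1}=0$. For $j\geq1$, $h_j=Q_j(-T)u\in V$. Since $P(-T)=0$, we obtain $(s\,\Id+T)\sum_{j=0}^{d}s^jh_{j+1}=P(s)u$. Now take $v\in V$ such that $\|v\|\leq m/\|u\|$. Then $T'=T+\scal{\cdot}{v}u$ is monotone and, for $s\geq0$,
\begin{equation}
\frac{\det(s\,\Id+T')}{\det T}
=P(s)\big(1+\scal{(s\,\Id+T)^{-1}u}{v}\big)
=\sum_{j=0}^d\big(c_j+\scal{h_{j+1}}{v}\big)s^j.
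\end{equation}
Since $v$ is arbitrary, \eqref{e:pos} yields $\|h_{j+1}\|\leq c_j\|u\|/m$. It remains to note that $h_j=c_ju-Fh_{j+1}$.
\end{proof}

\section{Main result}
\label{sec:3}

Lemma~\ref{l:basic}(ii) gives $E_n\leq q^n$. Consequently, the integers defined in \eqref{e:nu} satisfy $\varliminf\nu_n/\sqrt n>0$.

\begin{theorem}
\label{t:1}
Under the assumptions of Problem~\ref{prob:1}, define $\kappa$ and $\nu_n$ by \eqref{e:F} and \eqref{e:nu}. There exist strictly positive constants $c$, $C$, and $n_0$, which depend only on $\alpha$, $m$, and $\kappa$, such that, for every $n\geq n_0$:
\begin{enumerate}
\item $R_n\geq c\,n^{-2}\kappa^{-\nu_n}$.
\item $R_n\leq\exp(C\ln^2n)\,\kappa^{-\nu_n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Throughout, $n$ is large and all constants depend only on $(\alpha,m,\kappa)$. We set $f=F^{-1}e$ and note that $\kappa\scal{e}{Ne}=\scal{e}{f}\geq\alpha$.

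(i): Fix an outer approximation sequence and take $(u_j)$ and $(\Lambda_j)$ as in Proposition~\ref{p:chain}. Then
\begin{equation}
z_n=P(-F)e,\quad\text{where}\quad P=\sum_{j=0}^nc_js^j,\quad c_0=1,\quad\text{and}\quad c_{j+1}=\Lambda_jc_j\geq0.
\end{equation}
We shall show that, if $z_n$ is small, then $P$ has many roots very close to $0$. Removing them will leave a good GMRES polynomial.

Set $h_j=\scal{u_j}{e}$ and $w_j=e-u_j$. For $j<n$, \eqref{e:chain} yields
\begin{equation}
\|u_j\|^2\leq h_j,\quad\scal{w_j}{Nw_j}\leq\Lambda_jh_j,
\quad\text{and}\quad\Lambda_jh_{j+1}=\scal{F^{-1}w_j}{e}.
\end{equation}
In particular, $\|z_n\|\leq1$. If $h_j\leq n^{-2}$, then $j<n$ because $h_n=1$, and $\|w_j-e\|\leq1/n$. Hence there is a constant $C_0$ such that
\begin{equation}
\label{e:step}
h_j\leq n^{-2}\quad\Rightarrow\quad
j<n,\quad\Lambda_jh_j\geq\frac{\alpha}{2\kappa},\quad\text{and}\quad
h_{j+1}\leq\kappa\Big(1+\frac{C_0}{n}\Big)h_j.
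\end{equation}
This rules out $h_0=0$, so $z_n\neq0$. Let $l$ be the largest integer such that $\exp(C_0)\kappa^l\|z_n\|\leq n^{-2}$. Set $\beta=\exp(8/m)$ and fix an integer $C_1\geq1+2\log_2\beta$. It is enough to prove that $l\leq\nu_n+C_1$, and we may assume that $l\geq C_1$.

Since $h_0\leq\|z_n\|$, an induction based on \eqref{e:step} shows that, for $0\leq j\leq l$, we have $j<n$ and $h_j\leq(1+C_0/n)^j\kappa^j\|z_n\|\leq n^{-2}\kappa^{j-l}$. In turn, $\Lambda_j\geq2n\kappa^{l-j}$. Thus the terms $c_jn^{-j}$ at least double at each index up to $l$, and those with $j\geq l$ make up at least half of $P(1/n)$. We obtain
\begin{equation}
\label{e:growth}
P(1/n)\geq c_ln^{-l}\geq2^l\kappa^{l^2/2}
\quad\text{and}\quad P(2/n)\geq2^{l-1}P(1/n).
\end{equation}

Let $\theta_1,\ldots,\theta_r$ be the complex roots of $P$ of modulus at most $m/2$, counted with multiplicity. Write $P=P_1P_2$, where $P_1=\prod_{i=1}^r(1-s/\theta_i)$. Both factors are real, $P_2(0)=1$, and $\deg P_2\leq n-r$. For $n\geq8/m$, we have $\beta^{-1}\leq|P_2(s)|\leq\beta$ on the disc $|s|\leq2/n$. The maximum principle, applied to $s^{-r}P_1(s)$ on $|s|\geq1/n$, and the nonnegativity of the coefficients of $P$ give
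\begin{equation}
P(2/n)\leq\beta\,2^r\max_{|s|=1/n}|P_1(s)|\leq\beta^22^rP(1/n).
\end{equation}
Hence $r\geq l-C_1$ by \eqref{e:growth}. Next, set $\Theta=\prod_{i=1}^rm/(2|\theta_i|)$. On the one hand,
\begin{equation}
P(1/n)\leq\beta\prod_{i=1}^r\frac{m/2+1/n}{|\theta_i|}\leq\beta^2\Theta,
\end{equation}
so that $\Theta\geq\kappa^{l^2/2}$ by \eqref{e:growth}. On the other hand, in the complexification of $\KK$, we have $\|h+Fh/\theta_i\|\geq m\|h\|/(2|\theta_i|)$ for every $h$. Therefore
\begin{equation}
1\geq\|z_n\|=\|P_1(-F)P_2(-F)e\|\geq\Theta\,\|P_2(-F)e\|\geq\Theta E_{n-r}.
\end{equation}
For $j=l-C_1\leq r$ we conclude that $E_{n-j}\leq E_{n-r}\leq\kappa^{-l^2/2}\leq\kappa^{-j^2/2}$. Thus $\nu_n\geq l-C_1$.

\medskip
(ii): We build a sequence by appending one point at a time. For $t>0$, define the Tikhonov point $\pi_t$ and a ball around it by
\begin{equation}
\pi_t=t(t\,\Id+F)^{-1}e\quad\text{and}\quad
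U_t=\menge{z\in\KK}{\|z-\pi_t\|\leq4\delta\|\pi_t\|},
\quad\text{where}\quad\delta=\frac{\alpha m}{12}.
\end{equation}
Any two points $z$ and $z'$ of $U_t$ satisfy $\|z'-z\|\leq\alpha m\|z\|$. Proposition~\ref{p:farkas} and Lemma~\ref{l:basic} therefore provide the following rule.
\begin{itemize}
\item[(R)] A point $z'\in U_t$ may be appended if $e-z'$ is a nonnegative combination of vectors $Fz$, where the points $z$ are earlier terms that lie in $U_t$.
\end{itemize}

\emph{Phase 1: descent along the Tikhonov curve.}
We have $F\pi_t=t(e-\pi_t)$. For $0<t'<t$, we also have $\pi_t-\pi_{t'}=(1-t'/t)F(t'\Id+F)^{-1}\pi_t$, whence
\begin{equation}
\label{e:tik}
\|\pi_t-\pi_{t'}\|\leq(1-t'/t)\|\pi_t\|.
\end{equation}
Say that $\widehat z$ is \emph{$t$-centered} if $\|\widehat z-\pi_t\|\leq\delta\min\{1,\alpha t\}^2\|\pi_t\|$. Since $\|e-\pi_t\|\leq\|\pi_t\|/(\alpha t)$, the point $z_0=e$ is $t$-centered for $t=1/(\alpha\delta)$.

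Suppose that the last term $\widehat z$ is $t$-centered for some $t\geq n^{-2}$, and set
\begin{equation}
\label{e:purge}
\widetilde z=e-t^{-1}F\widehat z=\pi_t-t^{-1}F(\widehat z-\pi_t).
\end{equation}
Then $\|\widetilde z-\pi_t\|\leq\delta\min\{1,\alpha t\}\|\pi_t\|$, and (R) allows us to append $\widetilde z$. If $t>n^{-2}$, set $t'=\max\{(1-\delta)t,n^{-2}\}$, $v_0=\widetilde z$, and
\begin{equation}
\label{e:rich}
v_{i+1}=\frac{\alpha t'e+(\Id-\alpha F)v_i}{1+\alpha t'},
\quad\text{that is,}\quad
e-v_{i+1}=\frac{e-v_i+\alpha Fv_i}{1+\alpha t'}.
\end{equation}
This iteration fixes $\pi_{t'}$, and \eqref{e:tik} gives $\|v_i-\pi_{t'}\|\leq2\delta q^i\|\pi_t\|$. So every $v_i$ lies in $U_t$ and may be appended by (R). After $O(\ln n)$ steps, $v_i$ is $t'$-centered and we start a new round.

After $O(\ln n)$ rounds, and hence $O(\ln^2n)$ steps, we reach $t=n^{-2}$. We keep this value of $t$, and the corresponding points $\widehat z$ and $\widetilde z$, from now on. Both $\pi_t$ and $\widetilde z$ are of the form $t(f+O(t))$. Furthermore, each term built so far is of the form $We$, where $W$ is a polynomial in $F$. The quantity $\max\{1,\|W\|\}$ is not increased by \eqref{e:rich}, and it is multiplied by at most $1+n^2/\alpha$ by \eqref{e:purge}. Thus
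\begin{equation}
\label{e:W}
\widetilde z=We,\quad\text{where}\quad WF=FW\quad\text{and}\quad\|W\|\leq\exp\big(O(\ln^2n)\big).
\end{equation}

\emph{Phase 2: aiming at a fast trajectory.}
Set $\rho=(1+C_2/n)/\kappa$, where $C_2$ will be chosen in Phase~3. For $n$ large we have $1/\kappa\leq\rho\leq1$, and the implied constants below do not depend on $C_2$. For $l\in\NN$, define
\begin{equation}
\sigma_l=t^l\rho^{l(l-1)/2}\quad\text{and}\quad
\xi_l=\sum_{i\geq1}(-1)^{i-1}\sigma_{l+i}F^{-i}e.
\end{equation}
Since $\sigma_{l+1}=t\rho^l\sigma_l\leq t\sigma_l$, the series converges and
\begin{equation}
\label{e:xi}
\xi_l=\sigma_{l+1}\big(f+O(t)\big)\quad\text{and}\quad
\xi_{l+1}=\sigma_{l+1}e-F\xi_l.
\end{equation}
The points $\xi_l/\sigma_l$ decay geometrically, and we want to follow them. The initial discrepancy is $u=\widetilde z-\xi_0=O(t^2)$. With every nonzero polynomial $Q=\sum_ib_is^i$ with nonnegative coefficients, associate
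\begin{equation}
\sigma(Q)=\sum_ib_i\sigma_i\quad\text{and}\quad
z[Q]=\frac{1}{\sigma(Q)}\Big(\sum_ib_i\xi_i+Q(-F)u\Big).
\end{equation}
If $Q$ is constant, then $z[Q]=\widetilde z$. For every $b\geq0$, \eqref{e:xi} and \eqref{e:purge} yield
\begin{equation}
\label{e:rec}
\sigma(b+sQ)\big(e-z[b+sQ]\big)=b\,t^{-1}F\widehat z+\sigma(Q)\,Fz[Q].
\end{equation}

Now let $P$, $d$, $(c_j)$, and $(Q_j)$ be given by Lemma~\ref{l:horner} for this vector $u$ and $k=n-\nu_n$. Item (i) of that lemma gives $tc_{j+1}\leq c_j/(mn)$, and hence $c_j\sigma_l\leq\sigma(s^lQ_j)\leq c_j\sigma_l(1+O(1/n))$. By \eqref{e:xi}, uniformly in $j$ and $l$,
\begin{equation}
\label{e:zQ}
z[s^lQ_j]=t\rho^l\big(f+O(1/n)\big)+\frac{(-F)^lQ_j(-F)u}{\sigma(s^lQ_j)}.
\end{equation}
For $l=0$, the last term is $O(\|u\|)=O(t^2)$ by Lemma~\ref{l:horner}(iii), so that $z[Q_j]\in U_t$. Since $z[Q_d]=\widetilde z$ and $Q_j=c_j+sQ_{j+1}$, \eqref{e:rec} and (R) allow us to append $z[Q_{d-1}],\ldots,z[Q_0]=z[P]$. This takes $d\leq n-\nu_n$ steps.

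\emph{Phase 3: geometric decay.}
Set $\zeta_l=z[s^lP]$. By \eqref{e:W}, $u$ is the image of $e$ under an operator of norm at most $\exp(O(\ln^2n))$ that commutes with $F$. Lemma~\ref{l:horner}(ii) and \eqref{e:nu} therefore yield
\begin{equation}
\|P(-F)u\|\leq\exp\big(O(\ln^2n)\big)E_{n-\nu_n}\leq\exp\big(O(\ln^2n)\big)\kappa^{-\nu_n^2/2}.
\end{equation}
Moreover, $\sigma_{l+1}\geq n^{-2(l+1)}\kappa^{-l(l+1)/2}$. For $j=0$, the norm of the last term of \eqref{e:zQ}, divided by $t\rho^l$, is thus at most
\begin{equation}
\frac{\|P(-F)u\|}{\alpha^l\sigma_{l+1}}\leq\frac1n\,\kappa^{((l+C_3\ln n)^2-\nu_n^2)/2}
\end{equation}
for some constant $C_3$. Hence
\begin{equation}
\label{e:zeta}
\zeta_l=t\rho^l\big(f+O(1/n)\big)\quad\text{for}\quad0\leq l\leq\nu_n-C_3\ln n.
\end{equation}
Suppose that $l$ and $l+1$ lie in this range. By \eqref{e:rec} with $b=0$, $e-\zeta_{l+1}$ is a positive multiple of $g=F\zeta_l=t\rho^l(e+O(1/n))$. In addition,
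\begin{equation}
\frac{\scal{\zeta_{l+1}-Ng}{g}}{t^2\rho^{2l}}
=\rho\scal{f}{e}-\scal{Ne}{e}+O(1/n)
=\frac{C_2\scal{e}{Ne}}{n}+O(1/n).
\end{equation}
We fix $C_2$ so large that the right-hand side is nonnegative. Proposition~\ref{p:farkas} then allows us to append $\zeta_{l+1}$ after $\zeta_l$.

Finally, take $l=\lfloor\nu_n-C_4\ln^2n\rfloor$, which is nonnegative for $n$ large. If the constant $C_4$ is large enough, \eqref{e:zeta} applies and $\zeta_l$ is reached in $O(\ln^2n)+(n-\nu_n)+l\leq n$ steps. Since the last term of an outer approximation sequence may be repeated, $R_n\leq\|\zeta_l\|\leq\rho^l\leq\exp(C_2)\kappa^{-l}$.
\end{proof}

\begin{corollary}
\label{c:1}
Under the assumptions of Problem~\ref{prob:1}:
\begin{enumerate}
\item If $\ln(1/E_n)\sim\omega n^\beta$, where $\omega>0$ and $1\leq\beta<2$, then $\ln(1/R_n)\sim\sqrt{2\omega\ln\kappa}\;n^{\beta/2}$.
\item $\varlimsup R_n^{1/n}<1$ if and only if $\varlimsup E_n^{1/n^2}<1$. When the latter condition fails, no outer approximation sequence converges linearly.
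\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{t:1} gives $\ln(1/R_n)\sim\nu_n\ln\kappa$, and \eqref{e:nu} gives $E_n\leq\kappa^{-\nu_n^2/2}$.

(i): The last inequality yields $\nu_n^2\ln\kappa\leq(2+o(1))\omega n^\beta$, so that $\nu_n=o(n)$. The reverse estimate then follows from $E_{n-\nu_n-1}>\kappa^{-(\nu_n+1)^2/2}$.

(ii): The first condition means that $\varliminf\nu_n/n>0$, which implies the second. Conversely, the second implies that $j=\lfloor\varepsilon n\rfloor$ satisfies the inequality in \eqref{e:nu} for some $\varepsilon>0$ and every large $n$.
\end{proof}

\begin{remark}
\label{r:1}
We comment on the scope of Theorem~\ref{t:1}, still with $\overline z=0$.
\begin{enumerate}
\item The distance from $z_n$ to $H_n$ is at least $\alpha m\|z_n\|$. Hence the Fej\'er iteration $z_{n+1}=\proj_{H_n}z_n$ of \cite{ACS14} satisfies $\|z_{n+1}\|^2\leq(1-\alpha^2m^2)\|z_n\|^2$ on every instance of Problem~\ref{prob:1}.
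\item The obstruction can disappear when $\scal{e}{Ne}=0$. If $N$ is skew and $\lambda_n\equiv1$, an induction shows that the sets in \eqref{e:acs} are cones, so that $z_n\perp e-z_n$. It follows that $\|z_{n+1}\|^2\leq\|z_n\|^2-\|z_{n+1}-z_n\|^2\leq(1-\alpha^2m^2)\|z_n\|^2$.
\item The constants do not depend on the dimension. If $\KK$ is finite-dimensional, then $\nu_n\geq n-\dim\KK$, so the slow regime is transient for the best sequences.
\item The proof uses only that $N$ is monotone and that $K$ is strongly monotone, both being bounded and linear. With $K$ a multiple of $\Id$, it covers the cuts used in the exact versions of the methods of \cite{NT03,SS00,TTK08}, for one affine operator and under the corresponding assumptions.
\end{enumerate}
\end{remark}

\section{Application to the choice of parameters}
\label{sec:4}

The sequences built in Theorem~\ref{t:1}(ii) need not be of the form \eqref{e:acs}. Our next result concerns a single infinite run of \eqref{e:acs}, with relaxations that are allowed to approach $0$. It borrows the cyclic Chebyshev steps of Richardson's method \cite{Young53}. By Corollary~\ref{c:1}(i), its threshold is optimal whenever $\ln(1/E_n)\sim\omega n$.

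\begin{proposition}
\label{p:cheb}
Under the assumptions of Problem~\ref{prob:1}, suppose that $F$ is self-adjoint with spectrum in $[m_1,m_2]$, where $0<m_1<m_2$, and set
\begin{equation}
\omega=\ln\frac{\sqrt{m_2}+\sqrt{m_1}}{\sqrt{m_2}-\sqrt{m_1}}.
\end{equation}
Then, for every $c<\sqrt{2\omega\ln\kappa}$, there exists a sequence $(\lambda_n)_{n\in\NN}$ in $\left]0,1\right]$ for which \eqref{e:acs} satisfies $\|z_n-\overline z\|=O(\exp(-c\sqrt n))$.
\end{proposition}
\begin{proof}
Fix an integer $r\geq1$ such that $\omega_r=\omega-(\ln3)/r>0$ and $c\leq\sqrt{2\omega_r\ln\kappa}$. Implied constants may depend on $r$. We may assume that no iterate vanishes. With an iterate $z\neq e$ associate
\begin{equation}
\begin{array}{lll}
w=e-z,&d=1-\|w\|,&g=Fz,\\[1mm]
\Delta=\scal{K^{-1}g}{g},\quad&t=\scal{g}{w}/\|w\|^2,\quad&p=g-tw,
\end{array}
\end{equation}
and mark the next iterate with a superscript $+$. Since $z^+\in H(e,z)$, the gap $d$ never increases. By \cite[Proposition~3.5]{ACS15}, finitely many initial steps with $\lambda=1$ make it as small as we need. Since $0\in H(e,z)$, we have $\scal{z}{w}\geq0$. Moreover,
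\begin{equation}
\label{e:gap}
\|z\|^2+2\scal{z}{w}=2d-d^2\quad\text{and}\quad z=tF^{-1}w+F^{-1}p.
\end{equation}
Hence $d\leq\|z\|\leq\sqrt{2d}$. Taking the scalar product of the second identity with $w$, we also get
\begin{equation}
\label{e:size}
|t|+\|z\|=O(d+\|p\|).
\end{equation}

Suppose that $p\neq0$, $\eta>0$, $\eta\|p\|^2\leq\Delta$, and $\eta t\leq1$. Then the relaxation $\lambda=\eta\|p\|^2/\Delta$ produces $z^+=z-\eta p$. Indeed, this point lies on the boundary of both half-spaces in \eqref{e:acs}, and $e-z^+=(1-\eta t)w+\eta g$ is a nonnegative combination of their outer normals. Call this a \emph{slide} with step $\eta$. We shall use finitely many values of $\eta$, so that $\eta t\leq1$ holds for $d$ small.

A slide decreases $d$ by $O(\|p\|^2)$, and $p^+$ is the projection of $(1-\eta t)p-\eta Fp$ onto $\{w^+\}^\perp$. Let $\Pi$ be the projector onto $\{e\}^\perp$ and let $F_0$ be the restriction of $\Pi F$ to $\{e\}^\perp$. Then
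\begin{equation}
p^+=(\Id-\eta F_0)\Pi p+O\big(\sqrt d\,\|p\|\big).
\end{equation}
The step $\eta=\alpha$ is always admissible because $\Delta\geq\alpha\|g\|^2$, and it multiplies $\|p\|$ by at most $(1+q)/2$. Now let $\eta_1,\ldots,\eta_r$ be the reciprocals of the roots of the Chebyshev polynomial of degree $r$ for $[m_1,m_2]$. Since $F_0$ is self-adjoint with spectrum in that interval, $\|\prod_i(\Id-\eta_iF_0)\|\leq2\exp(-r\omega)$. An admissible cycle of slides with these steps therefore multiplies $\|p\|$ by at most $3\exp(-r\omega)=\exp(-r\omega_r)$, and by $O(1)$ within the cycle.

Fix a small $\delta\in\left]0,1\right[$, and slide with step $\alpha$ until $\|p\|\leq\delta d$. If this never happens, then $d$ decays geometrically and we are done. Otherwise we repeat the following stage, in which $d_*$ denotes the initial value of $d$.
\begin{itemize}
\item[(a)] Run Chebyshev cycles, and stop as soon as $\|p\|\leq d_*^2$. Inductively, $\|p\|=O(\delta d_*)$ and the values of $\|p\|^2$ sum to $O(d_*^2)$, so that $d=d_*+O(d_*^2)$. Since $\Delta\geq\alpha m^2d^2$, all these slides are admissible if $\delta$ is small enough. There are at most $\ln(1/d_*)/\omega_r+r$ of them.
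\item[(b)] Take one step with $\lambda=1$. Before this step, \eqref{e:size} and \eqref{e:gap} give $z=O(d_*)$ and $t=d_*/\scal{e}{F^{-1}e}+O(d_*^2)$. Hence $g=te+O(d_*^2)$ and $\Delta/t=(1-1/\kappa)d_*+O(d_*^2)$. The projection of $e$ onto the cut is $e-w^+$, where
\begin{equation}
w^+=\frac{\|w\|^2+\Delta/t}{\|w\|^2+\|p/t\|^2}\,(w+p/t).
\end{equation}
It lies in $H(e,z)$ because $\|p\|^2\leq t\Delta$, so it is the next iterate. Since $p/t=O(d_*)$ is orthogonal to $w$, we obtain $d^+=d_*/\kappa+O(d_*^2)$ and $z^+=O(d_*)$.
\item[(c)] Now $\|p\|=O(d_*)$. Thus $O(1)$ slides with step $\alpha$ restore $\|p\|\leq\delta d$, and they change $d$ by $O(d_*^2)$.
\end{itemize}
Each stage replaces $d_*$ by $d_*/\kappa+O(d_*^2)$. Consequently, in stage $j$, the gap is of exact order $\kappa^{-j}$, and $\|z\|=O(\kappa^{-j})$ by \eqref{e:size}. The first $j$ stages take at most $j^2\ln\kappa/(2\omega_r)+O(j)$ iterations. Hence iteration $n$ belongs to a stage $j\geq\sqrt{2\omega_rn/\ln\kappa}-O(1)$, which proves the claim.
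\end{proof}

\begin{example}
\label{ex:1}
Given $r\in\HH$, consider the least squares problem
\begin{equation}
\underset{x\in\HH}{\text{minimize}}\;\;\frac12\|x-r\|^2+\frac12\|Lx\|^2,
\end{equation}
for which $A\colon x\mapsto x-r$ and $B=\Id$. Take $\gamma=\mu=1$ and set $S\colon(x,v^*)\mapsto(L^*v^*,-Lx)$. Then $N=(\Id+S)^{-1}$ and $K^{-1}=N^*$. Hence $\kappa=2$ for every $z_0\neq\overline z$, and $F=(\Id-S^2)/2$ is self-adjoint. It acts on $\HH\times\{0\}$ as $(\Id+L^*L)/2$.
\begin{enumerate}
\item Let $L$ be the forward difference operator on $\HH=\GG=\ell^2(\mathbb Z)$, let $r\neq0$ have finite support, and let $z_0=0$. The spectrum of $F$ is $[1/2,5/2]$, so that $\omega=2\ln\varphi$, where $\varphi=(1+\sqrt5)/2$. Chebyshev polynomials give $E_n\leq2\varphi^{-2n}$.

For the converse, choose a polynomial $Y$ without roots in the open unit disc whose modulus on the unit circle is that of the Fourier transform of $r$. If $\deg p\leq n$ and $p(0)=1$, then $G(s)=s^np\big((3-s-s^{-1})/2\big)Y(s)$ is a polynomial and $G(\varphi^{-2})=\varphi^{-2n}Y(\varphi^{-2})$. Let $\|G\|_2$ be the Euclidean norm of its coefficients. Since $e=-N(r,0)$ and $N^*N=(2F)^{-1}$, the Parseval identity and the Cauchy-Schwarz inequality give
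\begin{equation}
5\|p(F)e\|^2\geq\|G\|_2^2\geq(1-\varphi^{-4})\,|G(\varphi^{-2})|^2.
\end{equation}
Thus $\ln(1/E_n)\sim\omega n$, and Corollary~\ref{c:1}(i) yields
\begin{equation}
\lim\frac{\ln(1/R_n)}{\sqrt n}=2\sqrt{\ln2\,\ln\varphi}=1.155\ldots
\end{equation}
By Proposition~\ref{p:cheb}, \eqref{e:acs} achieves every smaller constant with suitable relaxations. No use of memory achieves a larger one.
\item Let $1<\beta<2$, $\HH=\GG=\ell^2(\NN)$, $r=0$, and $z_0=((1,0,0,\ldots),0)$. Let $X$ be the symmetric tridiagonal matrix with unit diagonal and off-diagonal entries $b_j=\exp(-j^{\beta-1})/4$, $j\geq1$, and set $L=(2X-\Id)^{1/2}$. In Lemma~\ref{l:horner} with $u=e$ and $k=n$, we have $\|P(-F)e\|=b_1\cdots b_n/\det T$ and $\ln\det T=O(n)$. Hence $\ln(1/E_n)\sim n^\beta/\beta$, and $\ln(1/R_n)\sim\sqrt{(2\ln2)/\beta}\;n^{\beta/2}$. Every exponent between $1/2$ and $1$ therefore occurs.
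\end{enumerate}
\end{example}

It is suggested in \cite[Example~4.3]{ACS15} that large and unequal proximal parameters may accelerate the method. We do not have an exact law for variable parameters. The following bound limits their benefit on one well-conditioned quadratic problem. It shows that linear convergence there requires $\max_{k<n}\{\gamma_k,1/\mu_k\}$ to grow at least like $\exp(c\sqrt n)$ for some $c>0$.

\begin{proposition}
\label{p:var}
On $\HH=\GG=L^2([1,2])$, let $A$, $B$, and $L$ be the operators of multiplication by $\tau$, $1/\tau$, and $\sqrt\tau$, respectively, so that $Z=\{0\}$. Let $z_0=(1,0)$, $n\geq1$, and $\Gamma\geq1$. Then every outer approximation sequence $(z_k)_{0\leq k\leq n}$ whose parameters satisfy $\max_{k<n}\{\gamma_k,1/\mu_k\}\leq\Gamma$ obeys
\begin{equation}
\|z_n\|\geq(384\,\Gamma)^{-2\sqrt n-2}.
\end{equation}
\end{proposition}
\begin{proof}
Set $\Theta=384\,\Gamma$ and $\delta=1/(2\Gamma)$, and take the multipliers of Proposition~\ref{p:farkas}. By \eqref{e:cut} and \eqref{e:farkas}, we can write $z_k=(p_k,\sqrt\tau\,q_k)$ and $y_k=(a_k,\sqrt\tau\,c_k)$, with rational functions of $\tau$ defined by
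\begin{equation}
\begin{array}{ll}
\displaystyle a_k=\frac{p_k-\gamma_k\tau q_k}{1+\gamma_k\tau},&
\displaystyle p_k=1-\tau\sum_{i<k}\eta_{k,i}(a_i+c_i),\\[4mm]
\displaystyle c_k=\frac{q_k+p_k/\mu_k}{1+\tau/\mu_k},\qquad&
\displaystyle q_k=\sum_{i<k}\eta_{k,i}(a_i-\tau c_i).
\end{array}
\end{equation}
By induction, all these functions are nonnegative at $\tau=-\delta$, and $a_k(-\delta)\geq p_k(-\delta)$. The numbers $\chi_k=p_k(-\delta)$ therefore satisfy
\begin{equation}
\label{e:chi}
\chi_k\geq1+\delta\sum_{i<k}\eta_{k,i}\chi_i.
\end{equation}

We first bound $\chi_n$ from above. Set $D_k=\prod_{i<k}(1+\gamma_i\tau)(1+\tau/\mu_i)$. By induction, $D_kp_k$ and $D_kq_k$ are polynomials of degree at most $3k$. The Legendre polynomial of degree $j$ is bounded by $8^j$ on $[-4,4]$. Expanding in the Legendre basis of $L^2([1,2])$, we deduce that $|G(-\delta)|\leq(j+1)8^j\|G\|\leq16^j\|G\|$ for every polynomial $G$ of degree at most $j$. Now $\|p_n\|\leq\|z_n\|\leq1$ because $0\in H(z_0,z_n)$. Moreover, $D_n\leq(3\Gamma)^{2n}$ on $[1,2]$ and $D_n(-\delta)\geq4^{-n}$. Hence
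\begin{equation}
\label{e:chin}
\chi_n\leq4^n16^{3n}(3\Gamma)^{2n}=\Theta^{2n}.
\end{equation}

Next, we show by induction on $j\in\NN$ that, for every $k\leq n$,
\begin{equation}
\label{e:ind}
\|z_k\|\leq\Theta^{-j}\quad\Rightarrow\quad\chi_k\geq\Theta^{j(j-1)/2}.
\end{equation}
For $j=0$ this follows from \eqref{e:chi}. Let $j\geq1$ and suppose that $\|z_k\|\leq r=\Theta^{-j}$. Pointwise, $|g_i|^2=(\tau^2+\tau)|y_i|^2$ and $y_i\cdot g_i=\tau|y_i|^2$. Hence $\|g_i\|^2\leq3\scal{y_i}{g_i}$ and, since $\|K_i^{-1}\|\leq\Gamma$, $\|z_i\|\leq2\Gamma\|g_i\|$. From \eqref{e:farkas},
\begin{equation}
\sum_{i<k}\eta_{k,i}\|g_i\|\geq1-\|z_k\|\quad\text{and}\quad
\sum_{i<k}\eta_{k,i}\|g_i\|^2\leq3\scal{z_k}{z_0-z_k}\leq3r(1-\|z_k\|).
\end{equation}
The indices with $\|g_i\|>6r$ thus contribute at most $(1-\|z_k\|)/2$ to the first sum. The others contribute at least $1/4$, so their multipliers add up to at least $1/(24r)$. They also satisfy $\|z_i\|\leq12\,\Gamma r\leq\Theta^{-(j-1)}$. By \eqref{e:chi} and the induction hypothesis,
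\begin{equation}
\chi_k\geq\frac{\Theta^j}{48\,\Gamma}\,\Theta^{(j-1)(j-2)/2}\geq\Theta^{j(j-1)/2},
\end{equation}
which proves \eqref{e:ind}. Finally, $j=\lceil2\sqrt n+1\rceil$ satisfies $j(j-1)/2>2n$. It follows from \eqref{e:chin} and \eqref{e:ind} that $\|z_n\|>\Theta^{-j}\geq\Theta^{-2\sqrt n-2}$.
\end{proof}

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}

\bibitem{ACS14}
A. Alotaibi, P. L. Combettes, and N. Shahzad, Solving coupled composite monotone inclusions by successive Fej\'er approximations of their Kuhn-Tucker set, \emph{SIAM J. Optim.}, vol. 24, pp. 2076--2095, 2014.

\bibitem{ACS15}
A. Alotaibi, P. L. Combettes, and N. Shahzad, Best approximation from the Kuhn-Tucker set of composite monotone inclusions, \emph{Numer. Funct. Anal. Optim.}, vol. 36, pp. 1513--1532, 2015. arXiv:1401.8005.

\bibitem{BC01}
H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces, \emph{Math. Oper. Res.}, vol. 26, pp. 248--264, 2001.

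\bibitem{Livre}
H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, New York, 2011.

\bibitem{BJR18}
E. M. Bednarczuk, A. Jezierska, and K. E. Rutkowski, Proximal primal-dual best approximation algorithm with memory, \emph{Comput. Optim. Appl.}, vol. 71, 2018. arXiv:1610.08697.

\bibitem{BC20}
M. N. B\`ui and P. L. Combettes, Warped proximal iterations for monotone inclusions, \emph{J. Math. Anal. Appl.}, vol. 491, art. 124315, 2020.

\bibitem{Comb00}
P. L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, \emph{SIAM J. Control Optim.}, vol. 38, pp. 538--565, 2000.

\bibitem{ES08}
J. Eckstein and B. F. Svaiter, A family of projective splitting methods for the sum of two maximal monotone operators, \emph{Math. Program.}, vol. 111, pp. 173--199, 2008.

\bibitem{Gis21}
P. Giselsson, Nonlinear forward-backward splitting with projection correction, \emph{SIAM J. Optim.}, vol. 31, 2021. arXiv:1908.07449.

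\bibitem{Haug68}
Y. Haugazeau, \emph{Sur les In\'equations Variationnelles et la Minimisation de Fonctionnelles Convexes}. Th\`ese, Universit\'e de Paris, 1968.

\bibitem{JE19}
P. R. Johnstone and J. Eckstein, Convergence rates for projective splitting, \emph{SIAM J. Optim.}, vol. 29, 2019. arXiv:1806.03920.

\bibitem{NT03}
K. Nakajo and W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, \emph{J. Math. Anal. Appl.}, vol. 279, pp. 372--379, 2003.

\bibitem{Nemi92}
A. S. Nemirovsky, Information-based complexity of linear operator equations, \emph{J. Complexity}, vol. 8, pp. 153--175, 1992.

\bibitem{Pang15}
C. H. J. Pang, First order constrained optimization algorithms with feasibility updates, 2015. arXiv:1506.08247.

\bibitem{Saad}
Y. Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed. SIAM, Philadelphia, 2003.

\bibitem{Schr86}
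A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, Chichester, 1986.

\bibitem{SS00}
M. V. Solodov and B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, \emph{Math. Program.}, vol. 87, pp. 189--202, 2000.

\bibitem{TTK08}
W. Takahashi, Y. Takeuchi, and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, \emph{J. Math. Anal. Appl.}, vol. 341, pp. 276--286, 2008.

\bibitem{Young53}
D. Young, On Richardson's method for solving linear systems with positive definite matrices, \emph{J. Math. and Phys.}, vol. 32, pp. 243--255, 1953.

\end{thebibliography}

\end{document}
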